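# Sample Average Approximation of Dynamic Stochastic Variational Inequalities with a Degenerate Second Stage and Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Shen proved that the sample average approximation (SAA) of a dynamic stochastic variational inequality (DSVI) converges exponentially fast when the first-stage set is compact and the second stage is uniformly strongly monotone or has a uniform P-matrix. We extend this theorem to arbitrary closed convex first-stage sets and to second stages whose solution maps are set-valued and discontinuous. The data are Lipschitz and integrable, the second-stage solution sets are nonempty, connected and of linear growth, and additive noise acts in the directions in which the second stage is degenerate. No noise is needed in the setting of Chen and Shen. If the noise density is bounded and has a summable envelope, the SAA error on a finite horizon is of order $N^{-1/2}$ under second moments, and exceeds $\epsilon\le1$ with probability at most $2\exp(-cN\epsilon^2)$ under exponential moments. Directional differentiability then yields a functional limit theorem. For unbounded densities, convergence holds under an Osgood condition on the noise, and scalar examples show that this condition is sharp. The results extend to explicit time-stepping and apply to a point-queue model with route choice, random demands and random link times.

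**Key words.** Dynamic stochastic variational inequalities, sample average approximation, exponential convergence, Osgood condition, time-stepping method.

**AMS subject classifications.** 90C15, 90C33, 34A60

## 1. Introduction.

We study the dynamic stochastic variational inequality (DSVI) introduced by Chen and Shen [11]:

$$\dot x(t)=\gamma\Big\{\Pi_X\big(x(t)-\mathbb E[\Phi(t,\xi,x(t),y(t,\xi))]\big)-x(t)\Big\},\qquad t\in[0,T],\tag{1.1}$$

$$x(0)=x_0,\tag{1.2}$$

$$0\in\Psi(t,\xi,x(t),y(t,\xi))+\mathcal N_{C_\xi}(y(t,\xi))\quad\text{for a.e. }\xi.\tag{1.3}$$

The sets $X\subseteq\mathbb R^n$ and $C_\xi\subseteq\mathbb R^m$ are nonempty, closed and convex, $\Pi_X$ is the projection onto $X$, and $\mathcal N_{C_\xi}$ is the normal cone map. Further, $\gamma\ne0$, $x_0\in\mathbb R^n$, and $\xi$ is a random vector with law $P$. Vector norms are Euclidean. The following assumption is always in force.

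**A.0** The maps $\Phi,\Psi$ and the graph of $\xi\mapsto C_\xi$ are Borel. For each $\xi$, the maps $\Phi$ and $\Psi$ are Lipschitz in $(t,x,y)$, with positive Borel moduli $\kappa_\Phi(\xi)$ and $\kappa_\Psi(\xi)$.

The model contains differential variational inequalities [20], and in the time-invariant case its equilibria solve a two-stage stochastic variational inequality [10]. Its sample average approximation (SAA) replaces the expectation by an average over $N$ independent copies of $\xi$.

The main theorem of [11], Theorem 3.1 there, assumes that $X$ is compact, $x_0\in X$ and $\gamma>0$. It also assumes that (1.3) is uniformly strongly monotone, or is a box-constrained linear problem with a uniform P-matrix. It concludes that the SAA trajectory $x^N$ converges uniformly to the solution $x^*$ with probability one (w.p. 1). Under exponential moment conditions, it gives

$$\mathbb P\Big\{\sup_{t\in[0,T]}\|x^N(t)-x^*(t)\|\ge\epsilon\Big\}\le\rho_\epsilon\exp(-N\sigma_\epsilon)\tag{1.4}$$

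with unspecified positive constants, obtained from a uniform large deviation bound on $[0,T]\times X$. For unbounded $X$, [11, Theorem 3.2] gives convergence without a rate, assuming essentially bounded moduli.

Later work has enlarged the model. Chen, Guo, Guo and Wang [7] prove almost sure convergence of the SAA for history-dependent, strongly monotone second stages and compact $X$. Chen, Guo and Lee [8] bound the error of a scenario partition for differential two-stage linear complementarity problems with positive definite matrices. Chen, Guo and Wang [9] allow convex lower-level programs with several solutions; under structural conditions they obtain weak solutions and a convergent discrete scheme. We know of no SAA rate for DSVIs whose second-stage solution jumps as the state varies. Such jumps occur already for linear programs and for route choice in traffic networks.

This paper makes three contributions.

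(i) We require strong monotonicity, or the P-property, only after adding a linear term in the directions reached by an additive noise. If the noise reaches every direction and $\kappa_\Psi$ is bounded, this requirement is automatic. The remaining structural condition is that the second-stage solution sets be nonempty, connected and of linear growth. It holds for monotone problems on bounded sets and for $P_0$ problems on bounded boxes. Under integrability conditions and an Osgood condition on the noise, Theorem 3.1 proves convergence of all SAA trajectories, and under exponential moments it gives an explicit form of (1.4).

(ii) The case without noise contains Theorems 3.1 and 3.2 of [11] and strengthens both. The set $X$, the point $x_0$ and the sign of $\gamma$ are arbitrary, and first moments suffice for convergence. In (1.4) we obtain $\rho_\epsilon=2$ and $\sigma_\epsilon=c\epsilon^2$ for $\epsilon\le1$, with no explicit dependence on $n$ or $m$.

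(iii) We identify the exact thresholds in terms of a modulus $\Theta$ of the noise law. Convergence is guaranteed for all problems with modulus $\Theta$ if and only if $\int_{0+}dr/\Theta(r)=\infty$. Under second moments, the rate $N^{-1/2}$ is guaranteed if and only if $\Theta(r)=O(r)$. In that case we also obtain an expansion with remainder $O_P(N^{-3/4})$ and, under directional differentiability, a limit law.

Several ideas come from other areas. Smoothing a discontinuous response by noise is familiar from dithered control systems [16] and perturbed optimizers [4]. In our setting the state need not act by translating the noise, and the density need not be smooth. Our oscillation estimate combines a Minty-type change of variables (see [1]) with a comparison of the diameter of a connected set to a volume, as in the study of inverses of Sobolev homeomorphisms [12, 15]. Evaluating the sampling error along the deterministic trajectory appears in [2] for gradient descent. Controlling a discontinuous field by its mean oscillation appears in mean-field limits [6], and the time-dependent exponent in Corollary 3.1(ii) parallels Yudovich's theory [23].

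Section 2 proves the oscillation estimate and well-posedness. Section 3 contains the convergence theorem, the limit law and the lower bounds. Section 4 treats time-stepping, and Section 5 treats the traffic model.

## 2. Fundamental Solution Properties.

Write $p=(t,x)\in[0,T]\times\mathbb R^n$. Let $S(p,\xi)$ be the solution set of the variational inequality (VI) in (1.3), and put

$$\widehat\Phi(p,\xi):=\{\Phi(t,\xi,x,y):y\in S(p,\xi)\}.$$

Let $\mathcal Q$ be the family of unit cubes $j+[-\frac12,\frac12)^k$, $j\in\mathbb Z^k$. We use the following assumptions.

- **A.1** We have $\xi=(\xi_0,\zeta)$ with $\zeta\in\mathbb R^k$, $k\ge0$. The objects $C_\xi,\kappa_\Phi,\kappa_\Psi$ depend only on $\xi_0$, and
$$\Psi(t,\xi,x,y)=\Psi_0(p,\xi_0,y)+B\zeta,\qquad B\in\mathbb R^{m\times k}.$$
There are $K\in\mathbb R^{k\times m}$ and $\eta>0$ such that, for a.e. $\xi_0$ and all $p$, the map $F_p(y):=\Psi_0(p,\xi_0,y)+BKy$ satisfies one of the following for all $y,y'\in C_\xi$.

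  **Case (i)** $(y-y')^\top(F_p(y)-F_p(y'))\ge\eta\|y-y'\|^2$.

  **Case (ii)** $C_\xi$ is a box, possibly unbounded, and $\max_i(y-y')_i(F_p(y)-F_p(y'))_i\ge\eta\|y-y'\|^2$.

- **A.2** There is $R>0$ such that, for a.e. $\xi$ and all $p$, the set $S(p,\xi)$ is nonempty and connected, and $\|Ky\|\le R(1+\|x\|)$ for all $y\in S(p,\xi)$.

- **A.3** If $k\ge1$, there is a continuous, concave, nondecreasing function $\Theta:[0,\infty)\to[0,1]$ with $\Theta(0)=0$ such that, for a.e. $\xi_0$, the conditional law $P_{\xi_0}$ of $\zeta$ satisfies
$$\int g\,dP_{\xi_0}\le\Theta\Big(\sup_{Q\in\mathcal Q}\int_Qg(z)\,dz\Big)\quad\text{for all Borel }g:\mathbb R^k\to[0,1].\tag{2.1}$$
If $k=0$, we set $\Theta=0$.

- **A.4** The functions $\kappa:=\kappa_\Phi(1+\kappa_\Psi/\eta)$ and $a_0(\xi):=\sup\{\|a\|:a\in\widehat\Phi((0,x_0),\xi)\}$ are integrable.

We call $\Theta$ a *modulus* of the noise, and set $\kappa_G:=\mathbb E[\kappa]$ and $b:=\|B\|/\eta$. The Osgood condition is

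$$(\mathrm O):\qquad\int_0^1\frac{dr}{r+\Theta(r)}=\infty.$$

Concavity gives $\Theta(\lambda r)\le\max(1,\lambda)\Theta(r)$. If $k\ge1$, taking $g\equiv1$ shows that $\Theta=1$ on $[1,\infty)$. Hence $\Theta(r)\ge r$ on $[0,1]$, and (O) means that $\int_0^1dr/\Theta(r)=\infty$.

REMARK 2.1. The assumptions can be checked as follows.

(a) Both cases of [11, Assumption 3.1] are instances of **A.1** with $k=0$. The VI is then uniquely solvable [14, Theorem 2.3.3, Proposition 3.5.10], so **A.2**, **A.3** and (O) hold automatically. The integrability hypotheses of [11] imply **A.4**.

(b) If $B=I$ and $\kappa_\Psi\le\bar\kappa$, then **A.1** holds with $K=(\bar\kappa+1)I$ and $\eta=1$, without any monotonicity. If $\Psi_0=My+\psi(p,\xi_0)$, where $M$ is positive semidefinite and is positive definite on $\ker B^\top$, then **A.1** holds with $K=B^\top$.

(c) Suppose that all $C_\xi$ lie in a fixed ball. Then **A.2** holds if $\Psi$ is pseudomonotone in $y$, or if $C_\xi$ is a box and $\Psi$ is a $P_0$-function of $y$ [14, Corollary 2.2.5, Theorem 2.3.5, Section 3.6]. It also holds if the VI always has exactly one solution.

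(d) Suppose that the conditional densities are dominated by a function $\bar\rho$ with $\Lambda:=\sum_{Q}\sup_Q\bar\rho<\infty$, which we call a *summable envelope*. Then $\Theta(r)=\min(1,\Lambda r)$ is a modulus. For $\zeta$ independent of $\xi_0$, this covers nondegenerate Gaussian laws and all bounded densities with bounded support.

Fix a Borel set $\Xi_*$ of full measure on which the pointwise statements in **A.1**–**A.2** hold. The suprema and projections below are taken over Borel data, so they are universally measurable [5, Chapter 7]. Inequality (2.1) forces absolute continuity and therefore extends to Lebesgue measurable $g$.

LEMMA 2.1. *Suppose that* **A.1**–**A.2** *hold.*

*(i) Let $(\xi_0,z),(\xi_0,z')\in\Xi_*$, $y\in S(p,(\xi_0,z))$ and $y'\in S(p',(\xi_0,z'))$. Then*

$$\|y-y'\|\le b\,\|(Ky-z)-(Ky'-z')\|+\frac{\kappa_\Psi}{\eta}\|p-p'\|.\tag{2.2}$$

*(ii) For $\xi\in\Xi_*$, the map $S(\cdot,\xi)$ is upper semicontinuous, and it maps compact connected sets onto compact connected sets.*

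*Proof.* (i) Put $w=Ky-z$ and $w'=Ky'-z'$. The two VIs read $Bw-F_p(y)\in\mathcal N_{C_\xi}(y)$ and $Bw'-F_{p'}(y')\in\mathcal N_{C_\xi}(y')$. By monotonicity of the normal cone,

$$(y-y')^\top(F_p(y)-F_p(y'))\le(y-y')^\top d,\qquad d:=B(w-w')+F_{p'}(y')-F_p(y').$$

For a box, this inequality holds in each coordinate separately. In either case of **A.1** we obtain $\eta\|y-y'\|\le\|d\|$, which gives (2.2).

(ii) The graph of $S(\cdot,\xi)$ is closed. By (2.2) with $z=z'$ and the bound in **A.2**, the map is locally bounded. It is therefore upper semicontinuous and preserves compactness. Suppose that the image of a connected set $U$ were split into two disjoint, nonempty, relatively open parts. Each connected set $S(p,\xi)$ would lie in one part, and upper semicontinuity would split $U$ in the same way. This is impossible. ∎

Let $\xi\in\Xi_*$, and let $a\in\widehat\Phi(p,\xi)$ and $a'\in\widehat\Phi(p',\xi)$ come from solutions $y$ and $y'$. Then (2.2) gives

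$$\|a-a'\|\le\kappa\|p-p'\|+b\kappa_\Phi\|K(y-y')\|.\tag{2.3}$$

Taking $p'=(0,x_0)$, we find a deterministic constant $c$ such that

$$\|a\|\le a_0(\xi)+c\,\kappa(\xi)(1+\|x\|)\qquad\text{for all }a\in\widehat\Phi((t,x),\xi).\tag{2.4}$$

Let $V_j$ be the volume of the unit ball of $\mathbb R^j$, with $V_0=1$. Write $W_s$ for the closed $s$-neighborhood of a set $W$.

LEMMA 2.2. *If $W\subset\mathbb R^k$, $k\ge1$, is nonempty, compact and connected, then $\operatorname{vol}(W_s)\ge V_{k-1}s^{k-1}\operatorname{diam}W$ for every $s>0$.*

*Proof.* Choose two points of $W$ that realize its diameter. Every hyperplane that meets the segment between them orthogonally also meets $W$. Its intersection with $W_s$ therefore contains a $(k-1)$-dimensional ball of radius $s$. Integrate along the segment. ∎

Define the oscillation

$$\operatorname{osc}(p,r,\xi):=\sup\big\{\|a-a'\|:\ a\in\widehat\Phi(p,\xi),\ a'\in\widehat\Phi(p',\xi),\ \|p-p'\|\le r\big\}.$$

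For a given $\xi$, it need not tend to zero with $r$. The next lemma shows that it is small on average. Given $\varrho>0$, put $R_0:=R(2+\varrho)$ and $\ell:=1+(1+b)\|K\|$, and let

$$c_1:=\frac{(2\ell(2R_0+3))^k}{V_{k-1}},\qquad c_0:=b\max(2R_0,c_1).\tag{2.5}$$

For $k=0$ we set $c_0:=0$.

LEMMA 2.3. *Suppose that* **A.1**–**A.4** *hold. Let $p=(t,x)$ with $\|x\|\le\varrho$, and let $0<r\le1$. Then $S(p,\xi)$ is a singleton for a.e. $\xi$. Moreover, $\operatorname{osc}(p,r,\xi)\le(1+c_0)\kappa(\xi)$ on $\Xi_*$, and*

$$\mathbb E[\operatorname{osc}(p,r,\xi)]\le\kappa_G\big(r+c_0\Theta(r)\big),\tag{2.6}$$

$$\mathbb E[\operatorname{osc}(p,r,\xi)^2]\le2\,\mathbb E[\kappa^2]\big(r^2+c_0^2\Theta(r)\big).\tag{2.7}$$

*Proof.* For $k=0$, everything follows from (2.2) and (2.3). Let $k\ge1$, and put

$$U:=\{p'\in[0,T]\times\mathbb R^n:\|p'-p\|\le r\},\qquad D(\xi):=\operatorname{diam}KS(U,\xi).$$

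On $\Xi_*$ we have

$$D\le2R_0,\qquad\operatorname{osc}(p,r,\xi)\le\kappa r+b\kappa_\Phi D.\tag{2.8}$$

Fix $\xi_0$ such that (2.1) holds and $Z:=\{z:(\xi_0,z)\in\Xi_*\}$ has full conditional measure. Write $D(z)$ for $D(\xi_0,z)$, and set $s:=(1+\kappa_\Psi/\eta)r$.

*Claim: if $s\le1$, then $\int_{Z\cap Q}D(z)\,dz\le c_1s$ for every $Q\in\mathcal Q$.*

For $z\in Z$, let $W(z):=KS(U,(\xi_0,z))-z$. By Lemma 2.1(ii), this set is compact and connected, and its diameter is $D(z)$. We estimate in two ways the volume of

$$E:=\{(z,w):z\in Z\cap Q,\ w\in W(z)_s\}\subset\mathbb R^{2k}.$$

By Lemma 2.2,

$$\operatorname{vol}(E)\ge V_{k-1}s^{k-1}\int_{Z\cap Q}D(z)\,dz.$$

Now let $(z,w),(z',w)\in E$. There are $y\in S(U,(\xi_0,z))$ and $y'\in S(U,(\xi_0,z'))$ with $\|(Ky-z)-(Ky'-z')\|\le2s$. By (2.2),

$$\|y-y'\|\le2bs+2\kappa_\Psi r/\eta\le2(1+b)s,$$

and hence $\|z-z'\|\le\|K\|\|y-y'\|+2s\le2\ell s$. So each section of $E$ at a fixed $w$ lies in a cube of side $2\ell s$. This section is empty unless $w$ is within distance $R_0+1$ of $-Q$. Consequently $\operatorname{vol}(E)\le(2R_0+3)^k(2\ell s)^k$, and the claim follows.

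For $s\le1$, apply (2.1) to $g=\mathbf 1_ZD/(2R_0)$. This gives

$$\mathbb E[D\mid\xi_0]\le2R_0\,\Theta\Big(\frac{c_1s}{2R_0}\Big)\le\max(2R_0,c_1)\,\Theta(s).$$

The final bound also holds for $s>1$, since then $\Theta(s)=1$. In all cases, therefore,

$$\mathbb E[D\mid\xi_0]\le\max(2R_0,c_1)\,(1+\kappa_\Psi/\eta)\,\Theta(r).\tag{2.9}$$

The pointwise bound and (2.6) follow from (2.8) and (2.9). For (2.7), use also $(b\kappa_\Phi D)^2\le c_0b\kappa_\Phi^2D$ and $\kappa_\Phi\le\kappa$. Finally, letting $r\downarrow0$ in (2.9) shows that $KS(p,\xi)$ is almost surely a singleton. By (2.2), so is $S(p,\xi)$. ∎

It follows that $G(p):=\mathbb E[\widehat\Phi(p,\xi)]$ is a well-defined vector for every $p$.

PROPOSITION 2.1. *Under* **A.1**–**A.4**, *the DSVI has a solution with $x^*\in C^1[0,T]$. If* (O) *holds, then $x^*$ is the only absolutely continuous state trajectory, and $y(t,\cdot)$ is unique up to a null set for each $t$. If $\Theta(r)=O(r)$, then $G$ is locally Lipschitz.*

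*Proof.* By Lemma 2.3, the DSVI is equivalent to $\dot x=\gamma\{\Pi_X(x-G(t,x))-x\}$ with $x(0)=x_0$. By (2.6), on each bounded set $G$ has a modulus of continuity that is a multiple of $r+\Theta(r)$. By (2.4), it has linear growth. Peano's theorem gives existence on $[0,T]$, and Osgood's criterion gives uniqueness. ∎

**2.1. Monotone Second Stage with Gaussian Noise.** The constant (2.5) grows quickly with $k$. In the following case it can be replaced by one that is linear in the dimension.

PROPOSITION 2.2. *Let $k=m$ and $B=I$ in* **A.1**. *Suppose that $\Psi_0(p,\xi_0,\cdot)$ is always monotone on $C_\xi$, that $\|y\|\le R$ on $C_\xi$, and that $\zeta\sim N(0,\sigma^2I)$, $\sigma>0$, is independent of $\xi_0$. Then, for all $p$ and $r>0$,*

$$\mathbb E[\operatorname{osc}(p,r,\xi)]\le\mathbb E\big[\kappa_\Phi(1+31\,mR\kappa_\Psi/\sigma)\big]\,r.\tag{2.10}$$

*Proof.* Fix $\xi_0$ and let $U$ be as in the proof of Lemma 2.3. Put $s=\kappa_\Psi r$ and $\mu=\sigma/(R\sqrt m)$. The operator $A=\Psi_0(p,\xi_0,\cdot)+\mathcal N_{C_\xi}$ is maximal monotone with bounded domain. Hence $A^{-1}$ is upper semicontinuous with nonempty compact convex values. The resolvent $J=(I+\mu A^{-1})^{-1}$ is nonexpansive on $\mathbb R^m$, and $\|J(w)-w\|\le\mu R$.

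The set $W(z):=\{u+\mu y:\|u+z\|\le s,\ y\in A^{-1}(u)\}$ is compact and connected. Every $y\in S(U,(\xi_0,z))$ lies in $A^{-1}(u)$ for some $u$ with $\|u+z\|\le s$. Monotonicity therefore gives $\operatorname{diam}W(z)\ge\mu\operatorname{diam}S(U,(\xi_0,z))$. Also, $\|J(w)+z\|\le(m+1)s$ for $w\in W(z)_{ms}$.

Let $\rho$ be the density of $\zeta$. Lemma 2.2 and Fubini's theorem yield

$$\begin{aligned}\mu V_{m-1}(ms)^{m-1}\,\mathbb E[\operatorname{diam}S(U,\xi)\mid\xi_0]&\le\int_{\|u\|\le(m+1)s}\int\rho(u-J(w))\,dw\,du\\&\le V_m((m+1)s)^m\int\sup_{\|v\|\le\mu R}\rho(w+v)\,dw.\end{aligned}$$

Since $\rho(w+v)\le\rho(w)\exp(\|w\|\|v\|/\sigma^2)$, the last integral is at most $\mathbb E\exp(\|\zeta\|/(\sigma\sqrt m))$. By Gaussian concentration, this is at most $e^{3/2}$. Using $V_m/V_{m-1}\le\sqrt{2\pi/m}$ and $(1+1/m)^m\le e$, we get

$$\mathbb E[\operatorname{diam}S(U,\xi)\mid\xi_0]\le\sqrt{2\pi}\,e^{5/2}\,mRs/\sigma\le31\,mRs/\sigma.$$

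It remains to use $\operatorname{osc}(p,r,\xi)\le\kappa_\Phi(r+\operatorname{diam}S(U,\xi))$. ∎

## 3. Sample Average Approximation of the DSVI.

Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$. At a fixed state the second-stage solution is almost surely unique, but a sampled trajectory can reach states where it is not, and can remain there. We therefore define

$$G^N(t,x):=\frac1N\sum_{i=1}^N\operatorname{co}\widehat\Phi((t,x),\xi^i),$$

where co denotes the convex hull. An *SAA trajectory* is an absolutely continuous solution on $[0,T]$ of

$$\dot x(t)\in\gamma\big\{\operatorname{co}\Pi_X\big(x(t)-G^N(t,x(t))\big)-x(t)\big\}\quad\text{a.e.},\qquad x(0)=x_0.\tag{3.1}$$

Every solution of the sampled version of (1.1)–(1.3) is an SAA trajectory, whichever second-stage solutions it uses. For $k=0$, (3.1) is the SAA equation of [11].

By Lemma 2.1 and (2.4), w.p. 1 the right-hand side of (3.1) is upper semicontinuous, has nonempty compact convex values, and has linear growth. SAA trajectories therefore exist [13, Theorem 5.2]. We measure the error of the worst one:

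$$\mathcal E_N:=\sup\big\{\|x(t)-x^*(t)\|:\ t\in[0,T],\ x\text{ an SAA trajectory}\big\}.$$

Probabilities are understood as outer probabilities where necessary.

Assume (O), and take $\varrho=1+\max_t\|x^*(t)\|$ in (2.5). Let $\chi=0$ if $\gamma>0$ and $\chi=2$ if $\gamma<0$, and put

$$\omega(r):=(\chi+\kappa_G)r+\kappa_Gc_0\Theta(r).$$

For $\epsilon\in(0,1]$, define $\delta=\delta(\epsilon)\in(0,\epsilon)$ and $\theta=\theta(\epsilon)$ by

$$\int_\delta^\epsilon\frac{dr}{\omega(r)}=|\gamma|T,\qquad\theta:=\frac{\delta}{\sqrt2\,|\gamma|T}.\tag{3.2}$$

Condition (O) guarantees that $\delta$ exists. Finally, write $p^*(t)=(t,x^*(t))$ and

$$H(\xi):=\sup\{\|a\|:a\in\widehat\Phi(p^*(t),\xi),\ t\in[0,T]\}+(1+c_0)\kappa(\xi).$$

By (2.4), $H$ is at most a constant multiple of $a_0+\kappa$. The exponential bound uses the condition

$$(\mathrm M):\qquad\mathbb E\big[\exp(\tau(a_0+\kappa))\big]<\infty\quad\text{for some }\tau>0.$$

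It is implied by the condition of the same name in [11]. Under (M), there is $\beta>0$ with $\mathbb E[\exp(H/\beta)]\le2$.

THEOREM 3.1. *Suppose that* **A.1**–**A.4** *and* (O) *hold. For every nonempty closed convex $X$, every $x_0$ and every $\gamma\ne0$, the following statements hold.*

*(i) $\mathcal E_N\to0$ w.p. 1.*

*(ii) If $a_0$ and $\kappa$ are square integrable, then for all $N\ge1$ and $\epsilon\in(0,1]$,*

$$\mathbb P\{\mathcal E_N\ge\epsilon\}\le\frac{\mathbb E[H^2]}{N\theta^2}.\tag{3.3}$$

*(iii) If* (M) *holds and $\mathbb E[\exp(H/\beta)]\le2$, then for all $N\ge1$ and $\epsilon\in(0,1]$,*

$$\mathbb P\{\mathcal E_N\ge\epsilon\}\le2\exp\Big(-\frac{N\theta^2}{16\beta^2+4\beta\theta}\Big).\tag{3.4}$$

*Proof.* We surround $x^*$ by a deterministic tube and show that a single sample mean controls all exits from it.

Fix $\epsilon$. Let $r(\cdot)$ be the increasing solution of $\dot r=|\gamma|\omega(r)$ with $r(0)=\delta$. By (3.2), $r(T)=\epsilon$. Define

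$$Y(t,\xi):=\big(\widehat\Phi(p^*(t),\xi),\ \operatorname{osc}(p^*(t),r(t),\xi)\big)\in\mathbb R^{n+1}.$$

By Lemma 2.3 and Fubini's theorem, for a.e. $\xi$ this is single-valued for a.e. $t$, and $\|Y(t,\xi)\|\le H(\xi)$. Thus $Y$ is a random element of the Hilbert space $\mathcal H=L^2([0,T],dt/T;\mathbb R^{n+1})$, with $\|Y\|_{\mathcal H}\le H$. Put

$$\bar Y_N:=\frac1N\sum_{i=1}^N\big(Y(\cdot,\xi^i)-\mathbb E[Y]\big).$$

The following estimate holds w.p. 1 for a.e. $t$. If $\|p-p^*(t)\|\le r(t)$ and $g\in G^N(p)$, then the definition of the oscillation and (2.6) give

$$\begin{aligned}\|g-G(p^*(t))\|&\le\|G^N(p^*(t))-G(p^*(t))\|+\frac1N\sum_{i=1}^N\operatorname{osc}(p^*(t),r(t),\xi^i)\\&\le\sqrt2\,\|\bar Y_N(t)\|+\kappa_G\big(r(t)+c_0\Theta(r(t))\big).\end{aligned}\tag{3.5}$$

*Claim: if $\|\bar Y_N\|_{\mathcal H}<\theta$, then $\mathcal E_N<\epsilon$.*

Put $\delta':=\sqrt2|\gamma|T\|\bar Y_N\|_{\mathcal H}$, so that $\delta'<\delta$. Let $x$ be an SAA trajectory and $e(t):=\|x(t)-x^*(t)\|$. We have $\dot x=\gamma(q-x)$ with $q\in\operatorname{co}\Pi_X(x-G^N(t,x))$, and $\dot x^*=\gamma(q^*-x^*)$ with $q^*=\Pi_X(x^*-G(p^*))$. Since $\Pi_X$ is nonexpansive, for a.e. $t$,

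$$\dot e\le-\gamma e+|\gamma|\,\|q-q^*\|\le|\gamma|\Big(\chi e+\sup_{g\in G^N(t,x)}\|g-G(p^*(t))\|\Big).$$

Suppose that $e\le r$ on $[0,\tau]$. By (3.5), $\dot e\le\dot r+\sqrt2|\gamma|\|\bar Y_N(t)\|$ a.e. on this interval. Integration gives

$$e(\tau)\le r(\tau)-(\delta-\delta').$$

Since $e(0)<r(0)$, there can be no first time at which $e=r$. Hence $e\le\epsilon-(\delta-\delta')$ on $[0,T]$. This bound does not depend on the trajectory, so the claim is proved.

(i) By **A.4**, $\mathbb E\|Y\|_{\mathcal H}<\infty$. The strong law of large numbers in separable Banach spaces [18, Corollary 7.10] gives $\|\bar Y_N\|_{\mathcal H}\to0$ w.p. 1. Apply the claim with $\epsilon=1,\frac12,\frac13,\dots$.

(ii) Independence gives $\mathbb E\|\bar Y_N\|_{\mathcal H}^2\le\mathbb E[H^2]/N$. Apply the claim and Markov's inequality.

(iii) We use the inequality of Pinelis and Sakhanenko [21]. If $Z_i$ are iid centered elements of a separable Hilbert space with $\mathbb E\|Z_i\|^j\le\frac12j!\,\sigma^2\Gamma^{j-2}$ for all $j\ge2$, then

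$$\mathbb P\Big\{\Big\|\frac1N\sum_{i=1}^NZ_i\Big\|\ge\theta\Big\}\le2\exp\Big(-\frac{N\theta^2}{2(\sigma^2+\Gamma\theta)}\Big).$$

The choice of $\beta$ gives $\mathbb E[H^j]\le j!\beta^j$, so $\mathbb E\|Y-\mathbb E[Y]\|_{\mathcal H}^j\le j!(2\beta)^j$. Take $\sigma^2=8\beta^2$ and $\Gamma=2\beta$, and apply the claim. ∎

COROLLARY 3.1. *Suppose that* **A.1**–**A.4** *hold and that $a_0,\kappa$ are square integrable. Let $\Lambda\ge0$ and $L:=\chi+\kappa_G(1+c_0\Lambda)$.*

*(i) If $\Theta(r)\le\Lambda r$, then $\mathcal E_N=O_P(N^{-1/2})$. Under* (M)*, for all $N\ge1$ and $\epsilon\in(0,1]$,*

$$\mathbb P\{\mathcal E_N\ge\epsilon\}\le2\exp\Big(-\frac{\theta_0^2}{16\beta^2+4\beta\theta_0}\,N\epsilon^2\Big),\qquad\theta_0:=\frac{e^{-|\gamma|LT}}{\sqrt2\,|\gamma|T}.\tag{3.6}$$

*(ii) If $\Theta(r)\le\Lambda r\log(e/r)$ on $(0,1]$, then $\mathcal E_N=O_P\big(N^{-\frac12\exp(-|\gamma|LT)}\big)$.*

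*Proof.* Condition (O) holds in both cases. In (i), $\omega(r)\le Lr$, so (3.2) gives $\theta\ge\theta_0\epsilon$. In (ii), $\omega(r)\le Lr\log(e/r)$, so (3.2) gives $\delta/e\ge(\epsilon/e)^{\exp(|\gamma|LT)}$. Substitute into (3.3) and (3.4), whose right-hand sides decrease in $\theta$. ∎

REMARK 3.1. In the setting of [11, Theorem 3.1], (3.6) holds with $L=\kappa_G$. Its constants depend only on $\gamma T$, $\kappa_G$ and $\beta$. In the setting of Proposition 2.2, with **A.4** and (M), we may use (2.10) instead of (2.6) in the proof. Then (3.6) holds with $L=\chi+\mathbb E[\kappa_\Phi(1+31mR\kappa_\Psi/\sigma)]$, and with $(1+2R)\kappa_\Phi$ in place of $(1+c_0)\kappa$ in the definition of $H$.

**3.1. Asymptotic Distribution of the SAA Error.** We next prove a representation of the type known for sample quantiles [3], and combine it with the directional delta method, as in [17]. Put

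$$f(t,x,v):=\gamma\{\Pi_X(x-G(t,x)-v)-x\},\qquad\Delta_N(t):=G^N(p^*(t))-G(p^*(t)).$$

Suppose that $\Theta(r)=O(r)$. Then $G$ is locally Lipschitz with linear growth. For $v\in L^2:=L^2([0,T];\mathbb R^n)$, the problem $\dot x=f(t,x,v(t))$, $x(0)=x_0$, therefore has a unique solution $\mathcal X(v)$. By Grönwall's inequality, $\mathcal X:L^2\to C[0,T]$ is Lipschitz on bounded sets. We write $\|\cdot\|_\infty$ for the norm of $C[0,T]$.

THEOREM 3.2. *Suppose that* **A.1**–**A.4** *hold, that $\Theta(r)=O(r)$, and that $a_0,\kappa$ are square integrable. Let $x^N$ be any SAA trajectories.*

*(i) $\|x^N-\mathcal X(\Delta_N)\|_\infty=O_P(N^{-3/4})$.*

*(ii) Suppose that, for a.e. $t$, the map $f(t,\cdot,\cdot)$ has a directional derivative $f'(t;\cdot,\cdot)$ at $(x^*(t),0)$. Then $\sqrt N(x^N-x^*)$ converges in distribution in $C[0,T]$ to the solution of*

$$\dot u=f'(t;u,\mathbb Z(t)),\qquad u(0)=0,$$

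*where $\mathbb Z$ is the centered Gaussian element of $L^2$ with the same covariance as $\widehat\Phi(p^*(\cdot),\xi)$.*

*(iii) If $X$ is polyhedral, the hypothesis of (ii) holds for Lebesgue-a.e. $x_0$. If $X=\mathbb R^n$, the limit is Gaussian for Lebesgue-a.e. $x_0$.*

*Proof.* (i) For $0<r\le1$, let

$$D_N(t,r):=\sup\{\|g-G(t,x)-\Delta_N(t)\|:\ \|x-x^*(t)\|\le r,\ g\in G^N(t,x)\}.$$

We first show that, for a constant $C$ independent of $t$, $r$ and $N$,

$$\mathbb E[D_N(t,r)]\le C\sqrt{r/N}.\tag{3.7}$$

Fix $t$ and a signed coordinate vector $d\in\mathbb R^n$. For $\|x-x^*(t)\|\le r$, define

$$\phi_x(\xi):=\max\{d^\top a:a\in\widehat\Phi((t,x),\xi)\}-d^\top\widehat\Phi(p^*(t),\xi).$$

Let $P_N$ be the empirical law. For $g\in G^N(t,x)$ we have $d^\top(g-G(t,x)-\Delta_N(t))\le(P_N-P)\phi_x$.

By (2.7), the class $\{\phi_x\}$ has the envelope $\operatorname{osc}(p^*(t),r,\cdot)$, whose $L^2(P)$ norm is at most $c\sqrt r$ for a constant $c$. For $s\le r$, choose an $s$-net $\{x_l\}$ of the ball $\|x-x^*(t)\|\le r$ with at most $(3r/s)^n$ points. The brackets $\phi_{x_l}\pm\operatorname{osc}((t,x_l),s,\cdot)$ cover the class and have $L^2(P)$ width at most $2c\sqrt s$.

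The bracketing maximal inequality [22, Theorem 2.14.2] bounds $\sqrt N\,\mathbb E\sup_x|(P_N-P)\phi_x|$ by a universal multiple of $\int\sqrt{1+\log N_{[\,]}(u)}\,du$. Here $N_{[\,]}$ is the $L^2(P)$ bracketing number, and the integral runs from zero to the norm of the envelope. In our case the integral is at most

$$\int_0^{c\sqrt r}\sqrt{1+n\log(12c^2r/u^2)}\,du=C'\sqrt r.$$

Summing over the $2n$ choices of $d$ proves (3.7).

Fix $A>0$ and take $N\ge A^2$. On the event $\{\mathcal E_N\le AN^{-1/2},\ \|\Delta_N\|_{L^2}\le1\}$, we have

$$\|\dot x^N-f(t,x^N,\Delta_N)\|\le|\gamma|D_N(t,AN^{-1/2})\quad\text{a.e.}$$

On this event, Grönwall's inequality bounds $\|x^N-\mathcal X(\Delta_N)\|_\infty$ by a fixed multiple of $\int_0^TD_N(t,AN^{-1/2})\,dt$. By (3.7), this integral has mean $O(\sqrt A\,N^{-3/4})$. By Corollary 3.1(i) and $\mathbb E\|\Delta_N\|_{L^2}^2=O(1/N)$, the event has probability arbitrarily close to one when $A$, and then $N$, are large.

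(ii) The map $f'$ is measurable in $t$ and uniformly Lipschitz in its other arguments. For $v\in L^2$, let $u_v$ solve $\dot u=f'(t;u,v(t))$ with $u(0)=0$. By dominated convergence, as $s\downarrow0$,

$$\int_0^T\|f(t,x^*+su_v,sv)-f(t,x^*,0)-sf'(t;u_v,v)\|\,dt=o(s).$$

Grönwall's inequality gives $\mathcal X(sv)=x^*+su_v+o(s)$. Since $\mathcal X$ is locally Lipschitz, $(\mathcal X(sv')-x^*)/s\to u_v$ as $s\downarrow0$ and $v'\to v$. By the central limit theorem in Hilbert space [18, Chapter 10], $\sqrt N\Delta_N$ converges in distribution to $\mathbb Z$. The extended continuous mapping theorem [22, Theorem 1.11.1] and (i) finish the proof of (ii).

(iii) For each $t$, the map $G(t,\cdot)$ is differentiable outside a null set. The flow map $x_0\mapsto x^*(t)$ has a locally Lipschitz inverse, obtained by solving the equation backward, so preimages of null sets are null. By Fubini's theorem, for a.e. $x_0$ the map $G(t,\cdot)$ is differentiable at $x^*(t)$ for a.e. $t$. For polyhedral $X$, the projection is piecewise affine, and the chain rule gives the directional derivative. For $X=\mathbb R^n$ this derivative is linear, so $v\mapsto u_v$ is bounded and linear. ∎

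**3.2. Sharpness of the Conditions.** Let $\Theta:[0,\infty)\to[0,1]$ be any continuous, concave, nondecreasing function with $\Theta(0)=0$ and $\Theta(1)=1$. Let $\zeta$ be a symmetric real random variable with $\mathbb P\{|\zeta|\le v\}=\Theta(2v)$. Consider

$$\dot x=\mathbb E[y],\qquad x(0)=0,\qquad0\in\zeta-x+\mathcal N_{[-1,1]}(y).\tag{3.8}$$

This is a DSVI with $X=\mathbb R$ and $\gamma=1$, whose second stage is a linear program. Assumptions **A.1**, **A.2**, **A.4** and (M) hold with $B=K=\eta=R=1$.

The density of $\zeta$ is supported in $[-\frac12,\frac12]$ and is nonincreasing in $|z|$. Among functions $0\le g\le1$ with a given integral over this interval, the indicator of a centered interval therefore maximizes $\mathbb E[g(\zeta)]$. Hence **A.3** holds with modulus $\Theta$. The state equation is $\dot x=\operatorname{sign}(x)\Theta(2|x|)$, and we measure errors from its solution $x^*=0$.

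THEOREM 3.3. *There are absolute constants $c,C>0$ with the following property. If $N\ge9$, $0<\delta\le\min(\epsilon,T/4)$ and $\int_\delta^\epsilon dr/\Theta(r)\le T/4$, then for (3.8),*

$$\mathbb P\{\text{every SAA trajectory has }x(T)\ge\epsilon\}\ge c\exp(-CN\delta^2/T^2).\tag{3.9}$$

*Consequently, the following statements hold.*

*(i) If* (O) *fails, then (3.8) has several solutions, and no choice of SAA trajectories converges in probability to a deterministic limit.*

*(ii) If $\Theta(r)/r$ is unbounded, then $\mathcal E_N$ is not $O_P(N^{-1/2})$.*

*(iii) If $\Theta(r)=r\log(e/r)$ on $(0,1]$, then $\liminf_N\mathbb P\{\mathcal E_N\ge N^{-\frac12\exp(-T/4)}\}>0$.*

*Proof.* Let $J$ be the number of positive observations $\zeta^i$. Then $\bar s:=1-2J/N$ is an average of $N$ independent random signs. Given the signs, the positive observations are iid with distribution function $\Theta(2x)$.

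The Dvoretzky–Kiefer–Wolfowitz inequality [19] states that an empirical distribution function of $J$ observations has uniform error greater than $\lambda/\sqrt J$ with probability at most $2e^{-2\lambda^2}$. So, with conditional probability greater than $\frac12$,

$$\#\{i:0<\zeta^i<x\}\ge J\Theta(2x)-\sqrt J\qquad\text{for all }x\ge0.\tag{3.10}$$

Put $a:=\max(3/\sqrt N,4\delta/T)\le1$, and suppose that (3.10) holds and $\bar s\ge a$. Then $J\le N/2$ and $\sqrt{2/N}\le\bar s/2$. Every velocity allowed by (3.1) at a point $x\ge0$ is at least

$$\begin{aligned}\bar s+\frac2N\#\{i:0<\zeta^i<x\}&\ge\bar s+(1-\bar s)\Theta(2x)-\sqrt{2/N}\\&\ge\max(\bar s,\Theta(2x))-\bar s/2\ \ge\ \tfrac12\max(a,\Theta(x)).\end{aligned}$$

Near zero, the velocity equals $\bar s>0$. Every SAA trajectory is thus increasing, and reaches $\epsilon$ no later than

$$\frac{2\delta}{a}+2\int_\delta^\epsilon\frac{dr}{\Theta(r)}\le T.$$

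The standard lower bound for binomial tails, a consequence of Stirling's formula, gives $\mathbb P\{\bar s\ge a\}\ge c'\exp(-C'Na^2)$ for $0\le a\le1$, with absolute constants. Since $Na^2\le9+16N\delta^2/T^2$, this proves (3.9).

(i) Choose $\epsilon>0$ with $\int_0^\epsilon dr/\Theta(r)\le T/4$ and let $\delta\downarrow0$. By (3.9) and symmetry, each of the events $\{x^N(T)\ge\epsilon\}$ and $\{x^N(T)\le-\epsilon\}$ has probability at least $c$ for all $N\ge9$. A nonzero solution of (3.8) is defined by $\int_0^{x(t)}dr/\Theta(2r)=t$.

(ii) By concavity, $\Theta(r)/r\to\infty$ as $r\downarrow0$. Given $A\ge1$, take $\delta=N^{-1/2}$ and $\epsilon=A\delta$. The integral in the hypothesis is at most $A\delta/\Theta(\delta)$, which tends to zero. Hence $\liminf_N\mathbb P\{\sqrt N\mathcal E_N\ge A\}\ge c\exp(-C/T^2)$ for every $A$.

(iii) Take $\delta=N^{-1/2}$ and $\epsilon=\delta^\alpha$ with $\alpha=e^{-T/4}$. Then

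$$\int_\delta^\epsilon\frac{dr}{\Theta(r)}=\log\frac{1+\log(1/\delta)}{1+\alpha\log(1/\delta)}\le\frac T4,$$

and (3.9) applies for large $N$. ∎

For uniform noise, $\Theta(r)=\min(1,r)$, we may take $\delta=\epsilon e^{-T/4}$ in (3.9) for small $\epsilon$. The order $N\epsilon^2$ of the exponent in (3.6) is therefore optimal.

REMARK 3.2. Neither structural assumption can be omitted. In the following examples, $X=\mathbb R$, $\gamma=1$ and $x_0=0$.

(a) Let $M$ be positive semidefinite but not positive definite on $\ker B^\top$. Choose a unit vector $v$ with $B^\top v=0$ and $v^\top Mv=0$. Take $C_\xi=[-v,v]$, $\Psi=My+B\zeta-xv$ and $\Phi=-v^\top y$. For $x\ne0$ the second-stage solution is $\operatorname{sign}(x)v$, whatever the noise. Both $x(t)=t$ and $x(t)=-t$ then solve the DSVI and every SAA. So the condition on $M$ and $B$ in Remark 2.1(b) cannot be weakened.

(b) Take $C_\xi=[-1,1]$, $\Psi=\zeta-y$ and $\Phi=-y$, with $\zeta$ uniform on $[-\frac12,\frac12]$. All assumptions hold except connectedness, since $S=\{-1,\zeta,1\}$. Again $x(t)=\pm t$ solve the DSVI and every SAA.

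## 4. The Explicit Time-stepping Method.

The implicit scheme of [11] is solved by a contraction argument that uses the Lipschitz constant of $G^N$. Here $G^N$ may be discontinuous, so we use the explicit scheme. For a positive integer $\nu$, let $h=T/\nu$ and $t_j=jh$, and set

$$x_{j+1}=x_j+h\gamma\{\Pi_X(x_j-g_j)-x_j\},\qquad g_j\in G^N(t_j,x_j),\quad j=0,\dots,\nu-1.\tag{4.1}$$

Each step needs one arbitrary solution of each of the $N$ second-stage problems. Let $\mathcal E_{N,h}$ be the supremum of $\|x^h-x^*\|_\infty$ over the piecewise linear interpolants $x^h$ of all sequences (4.1).

THEOREM 4.1. *Suppose that* **A.1**–**A.4** *and* (O) *hold. For $\epsilon\in(0,1]$, define $\delta$ and $\theta$ by (3.2) with $\chi=2$, and put $h_\epsilon:=\delta/(2+2\|\dot x^*\|_\infty)$.*

*(i) W.p. 1, $\mathcal E_{N,h}\to0$ as $N\to\infty$ and $h\to0$, with no relation between $N$ and $h$.*

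*(ii) Under their respective moment conditions, the bounds (3.3) and (3.4) hold for $\sup_{h\le h_\epsilon}\mathcal E_{N,h}$ in place of $\mathcal E_N$, with $\theta/2$ in place of $\theta$.*

*(iii) If $\Theta(r)=O(r)$ and $a_0,\kappa$ are square integrable, then $\mathcal E_{N,h}=O_P(N^{-1/2}+h)$ as $N\to\infty$ and $h\to0$.*

*Proof.* Construct $r(\cdot)$ and $\bar Y_N$ as in the proof of Theorem 3.1, with $\chi=2$. Suppose that $\|\bar Y_N\|_{\mathcal H}<\theta/2$ and $h\le h_\epsilon$, and put $e(t)=\|x^h(t)-x^*(t)\|$. Assume that there is a first time $\tau$ with $e(\tau)=r(\tau)-\delta/2$. For $t\in[t_j,t_{j+1})$ with $t\le\tau$,

$$\|(t_j,x_j)-p^*(t)\|\le e(t_j)+(1+\|\dot x^*\|_\infty)h\le r(t_j)\le r(t).$$

Thus (3.5) applies to $g_j$. For a.e. $t\le\tau$,

$$\|\dot x^h(t)-\dot x^*(t)\|\le|\gamma|\big(2r(t)+\|g_j-G(p^*(t))\|\big)\le\dot r(t)+\sqrt2|\gamma|\|\bar Y_N(t)\|.$$

Integration gives $e(\tau)<r(\tau)-\delta/2$, a contradiction. Hence $\sup_{h\le h_\epsilon}\mathcal E_{N,h}\le\epsilon-\delta/2$.

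Statements (i) and (ii) now follow from the estimates for $\bar Y_N$ in the proof of Theorem 3.1. If $\Theta(r)=O(r)$, both $h_\epsilon$ and $\theta$ are at least fixed positive multiples of $\epsilon$. Taking $\epsilon=A(N^{-1/2}+h)$ with $A$ large gives (iii). ∎

## 5. A Point-queue Model with Route Choice.

Chen and Shen [11, Section 5] formulate an instantaneous dynamic user equilibrium with random demand as a DSVI. They prove well-posedness, for a particular second-stage solution, when every non-destination node has exactly one exit link. We treat general networks, with random link times as well as random demands.

Consider a finite directed network with a single destination. No link leaves the destination, and it can be reached from every node. A link $(i,j)$ has free-flow time $\tau_{ij}>0$, capacity $\bar C_{ij}>0$, queue parameter $\alpha_{ij}>0$, entry flow $v_{ij}$ and queue length $q_{ij}$. As in [11], a variable $z_{ij}$ approximates the delayed entry flow. The state $x=(z_{ij},\dot z_{ij},q_{ij})$ evolves by

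$$\tfrac12\tau_{ij}^2\ddot z_{ij}+\tau_{ij}\dot z_{ij}+z_{ij}=\mathbb E[v_{ij}],\qquad\dot q_{ij}=\max\big([z_{ij}]_+-\bar C_{ij},\,-\alpha_{ij}q_{ij}\big).\tag{5.1}$$

Let $\pi_i$ be the travel time from node $i$, with value zero at the destination. For each link $(i,j)$ and each non-destination node $i$, the second stage is

$$0\le v_{ij}\perp c_{ij}(x)+\zeta_{ij}+\pi_j-\pi_i\ge0,\tag{5.2}$$

$$0\le\pi_i\perp\sum_jv_{ij}-s_i(t,x)-\zeta_i\ge0.\tag{5.3}$$

Here

$$c_{ij}(x)=\tau_{ij}+\frac{[q_{ij}]_+}{\bar C_{ij}},\qquad s_i(t,x)=d_i(t)+\sum_l\min\big(\bar C_{li},\,[z_{li}]_++\alpha_{li}[q_{li}]_+\big),$$

and the base demands $d_i$ are nonnegative and Lipschitz. This is a DSVI with $X=\mathbb R^n$, $\gamma=1$ and $y=(v,\pi)$. Its second-stage matrix has zero diagonal, so neither case of [11, Assumption 3.1] applies.

PROPOSITION 5.1. *Suppose that $\zeta=(\zeta_{ij},\zeta_i)$ has a bounded density supported in a bounded subset of $\mathbb R^m_+$. Then (5.1)–(5.3) has a unique state trajectory on $[0,T]$ for every $x_0$. Its SAA satisfies (3.6), and the scheme (4.1) has error $O_P(N^{-1/2}+h)$. For a.e. $x_0$, $\sqrt N(x^N-x^*)$ converges in distribution to a Gaussian process.*

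*Proof.* Assumptions **A.0** and **A.1** hold with constant moduli and $B=I$, by Remark 2.1(b). Assumption **A.3** holds with $\Theta(r)=\min(1,\Lambda r)$, by Remark 2.1(d).

We verify **A.2**. Almost surely all entries of $\zeta$ are positive. Then (5.3) forces a positive flow on some link leaving each non-destination node. By (5.2),

$$\pi_i=\min_j\big(c_{ij}(x)+\zeta_{ij}+\pi_j\big).$$

Since all link lengths are positive, the only solution of these equations is the vector of shortest-path distances. These distances are positive, so $\sum_jv_{ij}=s_i+\zeta_i$. Moreover, $v_{ij}=0$ on links that do not attain the minimum. Conversely, every nonnegative flow with these two properties gives a solution.

Thus $S(p,\xi)$ is the product of a point and finitely many simplices. It is nonempty and convex, and its elements are bounded by a fixed multiple of $1+\|x\|$. This proves **A.2**. Since $a_0$ and $\kappa$ are bounded, **A.4** and (M) hold as well. Apply Proposition 2.1, Corollary 3.1, and Theorems 3.2 and 4.1. ∎

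## 6. Conclusion.

Exponential convergence of the SAA does not require the second-stage solution to be Lipschitz, or even continuous, in the state. When the solution sets are connected and noise acts in the degenerate directions, their mean oscillation is controlled by the modulus of the noise. Under the stated growth and moment conditions, this gives explicit error bounds that contain the theorem of Chen and Shen, together with sharp conditions on the modulus for convergence and for the rate $N^{-1/2}$. The bounds concern a finite horizon and deteriorate as $T$ grows. Estimates uniform in time, and the best dependence of (2.5) on the noise dimension, are left open.
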